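# Why and When Rabin's Bound is Tight: State-Transition Analysis of Quantum and Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a deterministic automaton may need in order to replace a one-way quantum automaton with $n$ states and success probability $1/2+\delta$. Rabin's packing argument gives the upper bound $(1/\delta)^{O(n^2)}$. To our knowledge the best lower bound, which dates from 2008, is $2^{\Omega(n\log n)}$ at constant $\delta$. We regard the letters as a fixed class of layers and study the metric entropy of their compositions. Our message is that two letters suffice to make the whole entropy of the state space, up to a constant factor, visible in the language. For all large $n$ and all $\delta\le1/7$, the worst case over the binary alphabet is $(1/\delta)^{\Theta(n^2)}$. For probabilistic automata the same proof gives $(1/\delta)^{\Theta(n)}$, so Rabin's original bound has the right exponent in both parameters. For arbitrarily small fixed error we obtain $2^{n^2/\mathrm{polylog}(n)}$ in the quantum case.

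## 1 Introduction

Quantum finite automata with bounded error recognize only regular languages, but they can be much smaller than deterministic automata. A volume argument limits the saving. Inequivalent prefixes must lead to well-separated states, and only $2^{O(n^2)}$ density matrices of size $n$ can be well separated. This paper asks whether the limit is reached. Can an automaton with a fixed alphabet visit that many separated states and tell them apart, while keeping its error bounded on every input?

**The model.** We use the state-transition model that Sonoda, Hashimoto, Ishikawa, and Ikeda (2025) introduced for deep networks. The *state space* is the set of density matrices. A *layer* is the channel applied by one letter, and $F$ is the set of layers. The *word ball* $B(k,F)$ consists of the compositions of at most $k$ layers. An *output layer* reads a suffix and then measures. In that work, the metric entropy of $B(k,F)$ governs the number of samples needed for learning. Here it governs the number of deterministic states.

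**Message and evidence.** The worst-case cost of determinization, measured in bits, has the order of the metric entropy of the state space at resolution $\delta$. The evidence has three parts.

1. (Section 3.) This entropy has order $n^2\log(1/\delta)$ for quantum automata and $n\log(1/\delta)$ for probabilistic automata. Binary languages attain both orders (Theorem 1).
2. (Section 4.) A fixed number of layers on $O(d)$ dimensions generate $2^{\Omega(d^2)}$ compositions that are pairwise separated at one initial state. The words spelling these compositions can be recognized with $\mathrm{polylog}(d)$ states (Theorems 2 and 3).
3. (Section 5.) Geometric weights let the same register distinguish lists of $K$ such compositions at resolution $2^{-O(K)}$. This supplies the factor $\log(1/\delta)$ (Theorem 4).

**Background and position.** The plan of the proof comes from Sonoda et al. (2025). They show that the word ball of non-expanding layers saturates, that separation at a probe point gives exponential growth, and that entropy yields a lower bound when the output layer sees the separation. Their contractive example retains $O(\log(1/\varepsilon))$ symbols at resolution $\varepsilon$. We follow these mechanisms while tracking the dimension. Automata add one requirement: the acceptance probability has to avoid $1/2$ on all words, including those outside the separated family.

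**Relation to the theory of automata.** For quantum automata with mixed states, Freivalds, Ozols, and Mančinska (2009) obtained $2^{\Omega(n\log n)}$ over growing alphabets and raised the question of fixed alphabets. Freivalds (2008b) reports the same order over four letters. We close the gap between these bounds and $2^{O(n^2)}$. For probabilistic automata at constant $\delta$, the order $2^{\Omega(n)}$ is due to Freivalds (2008a); our addition there is the joint dependence on $n$ and $\delta$. Appendix B discusses further work and the origin of each tool.

**Roadmap.** Section 2 defines the automata and Section 3 states the main theorem. Section 4 constructs the separated compositions, and Section 5 turns them into languages. Section 6 compares the construction with restricted models. The proofs are in Appendices C–F.

## 2 Setting

**Recognition problem.** A *quantum automaton* with $n$ states consists of a density matrix $\rho_0$ on $\mathbb C^n$, a quantum channel $\Phi_a$ for each letter $a$, and a matrix $0\preceq E\preceq I$. It accepts $w=a_1\cdots a_k$ with probability
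$$p(w)=\operatorname{tr}\bigl(E\,\Phi_w(\rho_0)\bigr),\qquad \Phi_w=\Phi_{a_k}\circ\cdots\circ\Phi_{a_1}.$$
This is the general one-way model (Hirvensalo, 2010; Ambainis and Yakaryılmaz, 2021), with the end-markers absorbed into $\rho_0$ and $E$. In a *probabilistic automaton*, $\rho_0$ and $E$ are diagonal and the letters act by stochastic matrices.

We treat both types together. Put $\kappa=2$ for quantum automata and $\kappa=1$ for probabilistic automata, so that the states span a real vector space of dimension $n^\kappa$.

An automaton recognizes $\mathcal L$ with *margin* $\delta>0$ if $p(w)\ge1/2+\delta$ for $w\in\mathcal L$ and $p(w)\le1/2-\delta$ for all other words. Let $\operatorname{dfa}(\mathcal L)$ be the number of states of the minimal deterministic automaton. The quantity of interest is
$$D_\kappa(n,\delta):=\sup\operatorname{dfa}(\mathcal L),$$
taken over all $\mathcal L\subset\{0,1\}^*$ recognized with margin $\delta$ by an automaton of type $\kappa$ with at most $n$ states.

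**Distances and packing numbers.** Compositions are compared at the initial state, in the trace norm:
$$d_{\rho_0}(f,g):=\|f(\rho_0)-g(\rho_0)\|_1 .$$
The packing number $M(A,d_{\rho_0},\varepsilon)$ is the largest number of elements of $A$ at mutual distance at least $\varepsilon$.

**Standing conventions.** The group $\mathbb G_d$ consists of the $d\times d$ unitary matrices if $\kappa=2$, and of the permutation matrices if $\kappa=1$. The normalized trace is $\tau(A)=\operatorname{tr}(A)/d$. If $d'$ divides $d$, we identify $A\in\mathbb G_{d'}$ with the block-diagonal matrix made of $d/d'$ copies of $A$. This identification preserves products and $\tau$. The matrix $Z\in\mathbb G_2$ swaps the two coordinates, so $\tau(Z)=0$.

## 3 The cost of determinization is the entropy of the state space

The first claim is the following theorem. Part (i) is the known upper bound, written in terms of word balls. Parts (ii) and (iii) are the converse.

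**Theorem 1 (The cost of determinization).** *Let $\kappa\in\{1,2\}$.*

*(i) (Saturation.) If an $n$-state automaton of type $\kappa$ with layer class $F$ recognizes $\mathcal L$ with margin $\delta$, over any alphabet, then*
$$\operatorname{dfa}(\mathcal L)\le\sup_kM\bigl(B(k,F),d_{\rho_0},4\delta\bigr)\le\Bigl(1+\frac1{2\delta}\Bigr)^{n^\kappa}.$$

*(ii) (Converse at every resolution.) There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $0<\delta\le1/7$,*
$$\log D_\kappa(n,\delta)\ge c\,n^\kappa\log(1/\delta).$$

*(iii) (Large margins.) Fix $\delta$ and let $n\to\infty$. If $\delta<1/6$, then $\log D_\kappa(n,\delta)=\Omega(n^\kappa)$. If $\delta<1/2$, then $\log D_\kappa(n,\delta)=\Omega\bigl((n/\log^5n)^\kappa\bigr)$.*

*The languages giving (ii) and (iii) are finite, and the same lower bounds hold for nondeterministic automata recognizing them.*

**Reading the theorem.** Part (i) says that the word ball stops growing once it has filled the state space. Part (ii) says that two layers reach this level, up to a constant factor in the entropy, and that the language records it. No relation between $n$ and $\delta$ is assumed.

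The statement about margins needs care. Majority voting over $t$ copies replaces $n$ by $n^t$, so it cannot be used to reduce the error here. We obtain the exact order for every fixed error above $1/3$. For fixed errors of $1/3$ or less, part (iii) leaves a polylogarithmic factor in the exponent.

**Corollary 1 (Matching dependence on size and margin).** *Uniformly for $n\ge n_0$ and $0<\delta\le1/7$,*
$$D_2(n,\delta)=(1/\delta)^{\Theta(n^2)},\qquad D_1(n,\delta)=(1/\delta)^{\Theta(n)}.$$

## 4 How a fixed set of layers reaches the saturation level

We turn to the second claim. The aim is to map strings of about $d^\kappa$ bits to separated elements of $\mathbb G_d$, reading one bit at a time. An independent random matrix at each position would do this, but it would take about $d^\kappa$ letters. If instead one random matrix is used at all positions, the Lipschitz bound on the product grows with its length, and the concentration estimate becomes too weak. We use a schedule between these extremes.

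### 4.1 One key per scale gives separated compositions

Given an even integer $d_0$ and an integer $q\ge1$, put
$$J=\kappa q,\qquad L=2^J,\qquad d_j=d_0\,2^{\lceil j/\kappa\rceil}\quad(0\le j\le J),\qquad d=d_J=d_02^q .$$
Thus $L=(d/d_0)^\kappa$. Given *keys* $V_j\in\mathbb G_{d_j}$ for $1\le j\le J$, define $U_j:\{0,1\}^{2^j}\to\mathbb G_{d_j}$ by
$$U_0(b)=Z^b,\qquad U_j(x'x'')=U_{j-1}(x'')\,V_j\,U_{j-1}(x'),\tag{1}$$
where $x'$ and $x''$ are the two halves of the argument. Write $U=U_J$.

**Theorem 2 (Separated compositions).** *For every integer $r\ge4$ there is a multiple $d_0$ of $2r$ such that, for every $q\ge1$, the keys can be chosen with the following properties.*

*(i) (Separation.) $|\tau(U(y)^*U(x))|\le1/r$ for all distinct $x,y\in\{0,1\}^L$.*

*(ii) (Visibility at one probe.) There is an orthogonal projector $P$ of rank $d/r$, diagonal if $\kappa=1$, such that the projectors $P_x=U(x)PU(x)^*$ satisfy*
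$$\Gamma(x,y):=\frac{\operatorname{tr}(P_xP_y)}{\operatorname{tr}P}\le\frac3r\qquad(x\ne y).$$

The key $V_j$ occurs only once in $U_j(x)$, so concentration applies to it at full strength. It has to handle only $4^{2^j}$ pairs, so it can be small when $j$ is small. The key dimensions therefore form a geometric series:
$$\sum_{j=1}^Jd_j=\kappa d_0(2^{q+1}-2)<4d.\tag{2}$$

### 4.2 One layer stores the keys, and a small automaton checks the program

By (2), the direct sum of all keys fits into a single layer of dimension $O(d)$. Two permutation layers move the data to the required key and back. The input word must then contain the right instructions, and wrong instructions could destroy the margin. However, the instructions do not depend on the values of the keys and can be printed in logarithmic space. This makes them cheap to check.

**Theorem 3 (Programs over a fixed alphabet).** *In the setting of Theorem 2 there are an alphabet $\Sigma$ and a constant $C$, depending only on $\kappa$ and $r$, with the following property. For every $q$ there are words $\alpha(x),\beta(y)\in\Sigma^*$, indexed by $x,y\in\{0,1\}^L$, such that the words $w(x,y):=\alpha(x)\beta(y)$ are distinct. A letter $\#$ occurs in $w(x,y)$ exactly once, at the end of $\alpha(x)$. Moreover:*

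*(i) (Execution.) Each letter can be assigned a matrix in $\mathbb G_{5d}$ so that $\alpha(x)$ and $\beta(y)$ preserve the span of the first $d$ coordinates and act there as $U(x)$ and $U(y)^*$.*

*(ii) (Verification.) A probabilistic automaton $\mathcal V$ with at most $Cq^5$ states accepts every $w(x,y)$ with certainty, and every other word with probability at most $3/r$.*

## 5 Balancing the memory against the margin

It remains to establish the third claim. Let $\mathcal T$ be the automaton with $5d$ states that starts in $P/\operatorname{tr}P$, applies the matrices of Theorem 3(i), and accepts with $E=P$. It accepts $w(x,y)$ with probability $\Gamma(x,y)$. Thus $\mathcal T$ tests whether $x=y$, and $\mathcal V$ tests the format.

**Theorem 4 (Memory and margin).** *Fix $\kappa$ and an integer $r\ge7$. There is a constant $C$ such that, for every $q\ge1$ and with $L=2^{\kappa q}$, there are finite binary languages and automata of type $\kappa$ as follows.*

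*(i) An automaton with at most $C2^q$ states recognizes, with margin $1/6-1/r$, a language that needs at least $2^L$ nondeterministic states.*

*(ii) An automaton with at most $Cq^52^q$ states accepts the members of that language with certainty, and other words with probability at most $3/r$.*

*(iii) For every integer $K\ge1$, an automaton with at most $C2^q$ states recognizes, with margin $16^{-K-3}$, a language that needs at least $2^{KL}$ nondeterministic states.*

Part (i) chooses one test at random, so the sizes add. Part (ii) runs both tests, so the sizes multiply.

Part (iii) represents a list $x_1,\dots,x_K$ by the Cantor-type sum $\sum_i4^{-i}P_{x_i}$. Distinct lists give sums at normalized distance $\Omega(4^{-K})$. The squared distance is a signed average of the overlaps $\Gamma$, and each overlap is the expectation of one run of $\mathcal T$. Hence one register suffices for every $K$.

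## 6 Using the construction

The construction combines mixed states with layers that do not commute. Two restricted models show the role of each feature.

**Example 1 (Pure states).** At a fixed margin, a measure-many quantum automaton with pure states of dimension $m$ has a deterministic equivalent with $2^{O(m)}$ states (Ambainis and Freivalds, 1998). The languages of Theorem 4(i) with $\kappa=2$ therefore require $m=\Omega(4^q)$ in that model. With mixed states, dimension $O(2^q)$ is enough.

**Example 2 (Commuting unitary layers).** If the letters act by commuting unitary matrices, all their products lie in one $n$-dimensional torus. Cut each circle into arcs of length at most $\delta$. Two products in the same cell are within $2\delta$ in $d_{\rho_0}$, so Theorem 1(i) gives $\operatorname{dfa}(\mathcal L)\le\lceil2\pi/\delta\rceil^n$. A mixed initial state alone does not produce the exponent $n^2$.

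## 7 Conclusion

We studied determinization through the compositions of a fixed set of layers. Their entropy is limited by that of the state space, and two letters attain this limit in order of magnitude. The worst-case number of deterministic states is $(1/\delta)^{\Theta(n^2)}$ for quantum automata and $(1/\delta)^{\Theta(n)}$ for probabilistic automata, for all large $n$ and all $\delta\le1/7$. The keys are obtained by the probabilistic method and are not explicit. We also leave open whether the logarithms in Theorem 1(iii) can be removed for margins of at least $1/6$.

## Guide to the appendix

Appendix A lists the standard facts used, and Appendix B reviews related work. Appendix C proves Theorem 1(i). Appendices D and E prove Theorems 2 and 3. Appendix F proves Theorem 4 and deduces Theorem 1(ii) and (iii).

## A Conventions and basic facts

### A.1 Combining automata

Choosing one of several automata at random costs the sum of their sizes. Running them independently in parallel costs the product.

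A register of dimension $N$ may be driven by a classical controller with $v$ states. The controller can toss coins, apply elements of $\mathbb G_N$, and measure or reset the register. The result is an automaton with $vN$ states. For $\kappa=1$ all our initial states and measurements are diagonal, so the result is a probabilistic automaton.

### A.2 Fooling sets and binary coding

Suppose that $u_iv_j\in\mathcal L$ if and only if $i=j$, for $1\le i,j\le m$. Then every nondeterministic automaton for $\mathcal L$ has at least $m$ states. Indeed, fix an accepting run on each $u_iv_i$. The states reached after the prefixes $u_i$ must be distinct.

To pass to the binary alphabet, encode the letters by bit strings of one length $b$. A controller buffers each codeword and rejects invalid or incomplete ones. This replaces $n$ states by at most $2^bn+1$, and it preserves the acceptance probabilities of encoded words and the fooling sets. It is therefore enough to prove Theorem 4 over an alphabet that is independent of $q$ and $K$.

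### A.3 Concentration

The following inequalities hold with an absolute constant $c>0$.

**(U)** (Meckes and Meckes, 2013.) Let $V$ be a Haar-distributed $d\times d$ unitary matrix. If a real function $f$ is $\Lambda$-Lipschitz for the Hilbert–Schmidt norm $\|\cdot\|_2$, then
$$\mathbb P\bigl(|f(V)-\mathbb Ef(V)|>t\bigr)\le2\exp(-c\,d\,t^2/\Lambda^2).$$

**(S)** (Maurey, 1979.) Let $V$ be a uniform permutation of $d$ points. If a real function $f$ changes by at most $\Lambda$ when its argument is multiplied by a transposition, then
$$\mathbb P\bigl(|f(V)-\mathbb Ef(V)|>t\bigr)\le2\exp\bigl(-c\,t^2/(d\Lambda^2)\bigr).$$

## B Literature overview

**Succinctness of automata.** The packing argument is due to Rabin (1963). For probabilistic automata at constant margin, Ambainis (1996) proved a nearly exponential lower bound and Freivalds (2008a) an exponential one. For quantum automata with pure states, Ambainis and Freivalds (1998) established the exponential order. The mixed-state bounds are discussed in Section 1 and surveyed by Ambainis and Yakaryılmaz (2021).

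**Identification codes.** Winter (2004) showed that mixed states in dimension $d$ can identify $2^{\Omega(d^2)}$ messages; see also Lalonde, Mande, and de Wolf (2023). The existence of many nearly orthogonal projectors is therefore known. If each codeword and each test is given its own letter, these codes readily yield the exponent $n^2$ over an alphabet of size $2^{\Theta(n^2)}$. The new point in Theorems 2 and 3 is that such a code can be generated by boundedly many layers, along words that are cheap to recognize.

**Reusing keys and checking computations.** One key per level of a binary recursion is the pattern of the generator of Nisan (1992). The order in which (1) applies the keys is the mask schedule of Shoup (2000). Checking successive machine configurations by random fingerprints, as in Lemma 2, is a technique of Condon and Lipton (1989) and Lipton (1990).

## C The saturation bound

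*Proof of Theorem 1(i).* Let $u$ and $v$ be inequivalent in the Myhill–Nerode relation of $\mathcal L$. Some suffix $w$ satisfies $|p(uw)-p(vw)|\ge2\delta$.

For a traceless Hermitian matrix $\sigma$ we have $|\operatorname{tr}(E\sigma)|\le\|\sigma\|_1/2$, and channels do not increase $\|\sigma\|_1$. Hence $d_{\rho_0}(\Phi_u,\Phi_v)\ge4\delta$. Any finite set of pairwise inequivalent words thus gives a $4\delta$-packing of some $B(k,F)$. This proves the first inequality.

The states of such a packing lie in the unit ball of a real normed space of dimension $n^\kappa$. The open balls of radius $2\delta$ around them are disjoint and lie in the ball of radius $1+2\delta$. Comparing volumes proves the second inequality. ∎

## D Separated compositions

### D.1 One random key

**Lemma 1.** *For every integer $r\ge4$ there is $a>0$ with the following property. Let $d>4r$ be a multiple of $r$, and let $V$ be Haar-distributed in $\mathbb G_d$. Let $A,B,W\in\mathbb G_d$ have normalized traces of modulus at most $1/r$. Put $P=VP_0V^*$, where $P_0$ is a diagonal projector of rank $m=d/r$. Then each of the events*
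$$|\tau(V^*BVA)|>\frac1r,\qquad\frac{\operatorname{tr}(PWPW^*)}m>\frac3r$$
*has probability at most $4\exp(-a\,d^\kappa)$.*

*Proof.* Write $f(V)=\tau(V^*BVA)$ and $g(V)=\operatorname{tr}(PWPW^*)/m$.

*Unitary case.* Since $\mathbb E\,V^*BV=\tau(B)I$, we have $\mathbb Ef=\tau(A)\tau(B)$. Replacing the two occurrences of $V$ one at a time and using Cauchy–Schwarz shows that $f$ is $2/\sqrt d$-Lipschitz.

By unitary invariance, $\mathbb E(P\otimes P)=a_1I+a_2X$, where $X$ swaps the tensor factors. Taking traces against $I$ and $X$ gives $m^2=a_1d^2+a_2d$ and $m=a_1d+a_2d^2$. Thus
$$a_1=\frac{m(md-1)}{d(d^2-1)}\le\frac{m^2}{d^2},\qquad a_2=\frac{m(d-m)}{d(d^2-1)}\le\frac m{d^2}.$$
Because $\operatorname{tr}(PWPW^*)=\operatorname{tr}\bigl((P\otimes P)(W\otimes W^*)X\bigr)$,
$$\mathbb Eg=\frac{a_1d+a_2|\operatorname{tr}W|^2}m\le\frac1r+|\tau(W)|^2 .$$
If $P'$ is the projector obtained from $V'$, then $\|P-P'\|_2\le2\|V-V'\|_2$. Also $\|P\|_2=\|P'\|_2=\sqrt m$. Hence $g$ is $4/\sqrt m$-Lipschitz.

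*Permutation case.* The matrix $\mathbb E\,V^*BV$ has diagonal entries $\tau(B)$ and off-diagonal entries $(1-\tau(B))/(d-1)$. Therefore
$$0\le\mathbb Ef\le\tau(A)\tau(B)+\frac1{d-1}.$$
Multiplying $V$ by a transposition changes $V^*BV$ at no more than four points, so it changes $f$ by at most $4/d$.

The projector $P$ is the indicator of a uniform $m$-subset, and $mg$ counts the points $i$ for which both $i$ and $W(i)$ lie in the subset. A fixed point of $W$ is counted with probability $m/d$, and any other point with probability at most $(m/d)^2$. Hence $\mathbb Eg\le\tau(W)+1/r$. A transposition exchanges at most one element of the subset, so it changes $g$ by at most $2/m$.

*Conclusion.* In both cases
$$|\mathbb Ef|\le\frac1{r^2}+\frac1{d-1}\le\frac1{2r},\qquad\mathbb Eg\le\frac2r .$$
Apply (U) or (S) to the real and imaginary parts of $f$ with $t=1/(4r)$, and to $g$ with $t=1/r$. Each resulting exponent is $-d^\kappa$ times a positive constant depending only on $r$. ∎

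### D.2 Proof of Theorem 2

Take $a$ from Lemma 1, and choose a multiple $d_0$ of $2r$ with $d_0>4r$ and $ad_0\ge3$. Since $d_j^\kappa\ge d_02^j$, for every $j\ge1$ we have
$$4^{2^j}\cdot4\exp(-a\,d_j^\kappa)\le4\,(4e^{-3})^{2^j}<1.\tag{3}$$

(i) We choose the keys in order, so that $|\tau(U_j(y)^*U_j(x))|\le1/r$ for all distinct $x,y\in\{0,1\}^{2^j}$. For $j=0$ this holds because $\tau(Z)=0$.

Suppose that $V_1,\dots,V_{j-1}$ have been fixed. For $x=x'x''$ and $y=y'y''$ put
$$A=U_{j-1}(x')U_{j-1}(y')^*,\qquad B=U_{j-1}(y'')^*U_{j-1}(x'').$$
These matrices do not depend on $V_j$. By (1) and cyclicity of the trace,
$$\tau\bigl(U_j(y)^*U_j(x)\bigr)=\tau(V_j^*BV_jA).$$

Let $x\ne y$. If $x'=y'$, then $A=I$ and this trace equals $\tau(B)$, which obeys the bound by induction. If $x''=y''$, it equals $\tau(A)$, which also obeys the bound.

Otherwise both $|\tau(A)|$ and $|\tau(B)|$ are at most $1/r$, and Lemma 1 applies in dimension $d_j$. There are at most $4^{2^j}$ pairs $(x,y)$. By (3), one choice of $V_j$ works for all of them.

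(ii) Fix the keys. For $x\ne y$ put $W=U(y)^*U(x)$, so that $\Gamma(x,y)=\operatorname{tr}(PWPW^*)/\operatorname{tr}P$. By (i), Lemma 1 applies to $W$ and a random projector $P$. By (3) with $j=J$, one projector works for all pairs. ∎

## E Programs and their verification

### E.1 Checking a computed word

**Lemma 2.** *Fix $\varepsilon>0$ and a deterministic Turing machine with one work tape and a write-only output over an alphabet $\Sigma_0$. There are an alphabet $\Delta$, disjoint from $\Sigma_0$, and a constant $C$ with the following property. Suppose that on some input the machine stays within $s$ tape cells, prints the word $t$, and halts. Then there is a word $\hat t$, obtained by inserting letters of $\Delta$ into $t$, and a probabilistic automaton with at most $Cs^5$ states that accepts $\hat t$ with certainty and every other word with probability at most $\varepsilon$.*

*Proof.* Write a configuration as a word in $\Delta^s$, with the scanned symbol tagged by the control state. The tagged symbol determines whether the machine halts and which letter, if any, it prints. Each symbol of the next configuration is a function of the symbol at that position and its two neighbours. Extend these rules arbitrarily to triples that do not occur in valid configurations.

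Let $C_0,\dots,C_T$ be the computation, and put
$$\hat t=C_0\,o_0\,C_1\,o_1\cdots C_{T-1}\,o_{T-1}\,C_T ,$$
where $o_i$ is the letter printed at step $i$, or the empty word.

Choose a prime $p\ge\max\{|\Delta|,s/\varepsilon\}$ with $p=O(s)$, and embed $\Delta$ in $\mathbb F_p$. For $z\in\mathbb F_p$ define
$$h_z(c_1\cdots c_s)=\sum_{i=1}^sc_iz^{s-i}.$$
Horner's rule computes this value from left to right. Two distinct words of length $s$ have the same value for at most $s-1$ choices of $z$.

The automaton draws $z$ uniformly and stores an expected value, initially $h_z(C_0)$. It then repeats the following steps.

1. Read a block of $s$ letters of $\Delta$, exactly one of them tagged. Compute $h_z$ of the block and of its successor under the local rule.
2. Compare the first value with the expected value. Store the second as the new expected value.
3. If the block is halting, require the input to end. Otherwise read the output letter prescribed by the block, if there is one.

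It accepts if the input ends after a halting block and no check has failed. Its state consists of $z$, three hash values, a position in the block, and a bounded amount of further data. It therefore has $O(sp^4)=O(s^5)$ states.

The word $\hat t$ is always accepted. For any other input, consider the first block or output letter at which it departs from $\hat t$. A malformed block, a wrong output letter, a premature end, or extra letters at the end cause certain rejection. In the remaining case the block is a word of $\Delta^s$ different from $C_i$, while the expected value is $h_z(C_i)$. The comparison then succeeds with probability at most $(s-1)/p\le\varepsilon$. ∎

### E.2 Proof of Theorem 3

**Layers.** Put $N=5d$ and call the span of the first $d$ coordinates the *data space*. By (2), the remaining coordinates contain consecutive *slots* of sizes $d_1,\dots,d_J$. Set
$$G=I_d\oplus V_1\oplus\cdots\oplus V_J\oplus I\in\mathbb G_N .$$
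We assign matrices to letters as follows.

- The letters $\mathtt g$ and $\mathtt h$ act as $G$ and $G^*$.
- The letter $\mathtt c$ acts as the cyclic shift $e_i\mapsto e_{i+1}$.
- The letter $\mathtt t$ swaps $e_1$ and $e_2$.
- The letter $\mathtt 1$ acts as $Z$, embedded in $\mathbb G_N$.
- All other letters, including $\mathtt 0$ and $\#$, act as the identity.

**Applying a key.** For $1\le i<N$, the word $a_i=\mathtt c^{N-i+1}\mathtt t\,\mathtt c^{i-1}$ swaps $e_i$ and $e_{i+1}$. For $i<k$, the word $a_i\cdots a_{k-2}\,a_{k-1}\,a_{k-2}\cdots a_i$ swaps $e_i$ and $e_k$.

Divide the data coordinates into $d/d_j$ consecutive blocks of size $d_j$. Concatenating $d_j$ of the above words gives a word $\pi_{j,b}$ that exchanges block $b$ with slot $j$, preserving the order of coordinates. The word $\pi_{j,b}\,\mathtt g\,\pi_{j,b}$ applies $V_j$ to block $b$ and fixes the other data blocks.

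Let $\mathsf K_j$ be the concatenation of these words over all $b$. It preserves the data space and acts there as $V_j$, embedded in $\mathbb G_d$. Replacing $\mathtt g$ by $\mathtt h$ gives a word $\bar{\mathsf K}_j$ that acts there as $V_j^*$.

**The template.** Let $\nu(i)$ be one plus the exponent of $2$ in $i$. Unrolling (1) shows that $U(x)$ applies $Z^{x_1},\dots,Z^{x_L}$ in this order, with the key $V_{\nu(i)}$ between positions $i$ and $i+1$. Define
$$t_q=\square\,\mathsf K_{\nu(1)}\,\square\cdots\mathsf K_{\nu(L-1)}\,\square\;\#\;\square\,\bar{\mathsf K}_{\nu(L-1)}\,\square\cdots\bar{\mathsf K}_{\nu(1)}\,\square .$$
Fill the boxes before $\#$ with $x_1,\dots,x_L$, and those after it with $y_L,\dots,y_1$. The two halves then act on the data space as $U(x)$ and $U(y)^*$.

**Verification.** The word $t_q$ is printed by a bounded number of nested loops. All counters, block sizes, and slot offsets are at most $\max\{N,L\}$, so they have $O(q)$ bits. The values of the keys are never needed. Hence one Turing machine, depending only on $\kappa$ and $d_0$, prints $t_q$ from the input $1^q$ in space $O(q)$.

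Apply Lemma 2 with $\varepsilon=3/r$, taking $\Delta$ disjoint from all letters used so far. Let $w(x,y)$ be $\hat t_q$ with its boxes filled as above, and split it after $\#$ into $\alpha(x)$ and $\beta(y)$. The inserted letters act as the identity, which proves (i).

Let $\mathcal V$ be the automaton of Lemma 2, reading both $\mathtt 0$ and $\mathtt 1$ as $\square$. The words that it reads as $\hat t_q$ are exactly the words $w(x,y)$. This proves (ii). ∎

## F Margins and the lower bounds

### F.1 Constant margin

*Proof of Theorem 4(i) and (ii).* Let $\mathcal L=\{w(x,x):x\in\{0,1\}^L\}$. The pairs $(\alpha(x),\beta(x))$ form a fooling set of size $2^L$.

Both $\mathcal T$ and $\mathcal V$ accept every member with certainty. A non-member of the form $w(x,y)$ is accepted by $\mathcal T$ with probability at most $3/r$. Any other non-member is accepted by $\mathcal V$ with probability at most $3/r$.

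For (i), run $\mathcal T$, run $\mathcal V$, or reject, each with probability $1/3$. Members are accepted with probability $2/3$, and non-members with probability at most $1/3+1/r$. The number of states is $5d+O(q^5)=O(2^q)$.

For (ii), run both automata and accept if both accept. This takes $O(q^52^q)$ states. Appendix A.2 converts the language to a binary one. ∎

### F.2 Small margin

*Proof of Theorem 4(iii).* Use Theorems 2 and 3 with $r=12$, so that $3/r=1/4$. The matrices $v_x=P_x/\sqrt{\operatorname{tr}P}$ are unit vectors for the Hilbert–Schmidt inner product, and $\langle v_x,v_y\rangle=\Gamma(x,y)\ge0$. Hence
$$\sqrt{3/2}\le\|v_x-v_y\|_2\le\sqrt2\qquad(x\ne y).\tag{4}$$

**The language.** Add two letters $\vdash$ and $\diamond$. A *record* is a word ${\vdash}w(x,y)$. A word is *well formed* if it equals $u\diamond u'$, where the two *sides* $u$ and $u'$ are concatenations of zero or more records. It is *consistent* if, in addition, every record has $x=y$. We then call $x$ the label of the record.

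Let $\mathcal L_K$ consist of the consistent words $u\diamond u$ in which $u$ has exactly $K$ records. The pairs $(u\diamond,\,u)$ form a fooling set of size $2^{KL}$.

**Two preliminary tests.** The automaton $\mathcal V^+$ checks that there is exactly one $\diamond$ and that each nonempty side begins with $\vdash$. It runs $\mathcal V$ afresh on the segment following each $\vdash$, up to the next $\vdash$, the letter $\diamond$, or the end of the input. It accepts if all checks succeed. Thus it accepts well-formed words with certainty, and other words with probability at most $1/4$.

The automaton $\mathcal T^+$ runs $\mathcal T$ afresh on each segment and accepts if all runs accept. It accepts consistent words with certainty, and well-formed inconsistent words with probability at most $1/4$. Both automata have $O(2^q)$ states.

**The distance test.** The automaton $\mathcal S$ has one register, initially in the state $P/\operatorname{tr}P$, and two independent *pointers*. Each pointer first chooses a side uniformly. At each letter $\vdash$ on that side it stops with probability $3/4$, unless it has already stopped.

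Suppose that the input is well formed, with $k_1$ and $k_2$ records on the two sides. A pointer selects the $i$-th record of a given side with probability
$$\mu_i=\tfrac32\,4^{-i}.$$
It chooses side $\sigma$ and never stops with probability $4^{-k_\sigma}/2$. Let $A_\sigma$ and $A'_\sigma$ be the indicators of this last event for the two pointers.

When the first record is selected, $\mathcal S$ applies the letters of its $\alpha$-part to the register. In the record at which both pointers have stopped, it applies the letters of the $\beta$-part. These two records may coincide. All other letters leave the register unchanged.

At the end, $\mathcal S$ measures $\{P,I-P\}$, and we put $o=1$ for the first outcome and $o=0$ for the second. Define $X_0=o$ if both pointers stopped on the same side, $X_0=-o$ if they stopped on different sides, and $X_0=0$ otherwise. For $\sigma=1,2$ define
$$X_\sigma=\bigl(A_\sigma-\tfrac12\,4^{-K}\bigr)\bigl(A'_\sigma-\tfrac12\,4^{-K}\bigr).$$
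All three variables lie in $[-1,1]$. The automaton accepts with probability
$$\tfrac12-\tfrac16(X_0+X_1+X_2).$$

The controller remembers the side and status of each pointer, the current side, and which part, if any, is to be applied. It never stores the index of a record. Hence $\mathcal S$ has $O(d)$ states, independently of $K$. Its behaviour on malformed words may be fixed arbitrarily.

**The gap.** Consider a consistent word with labels $x_1,\dots,x_{k_1}$ on the first side and $y_1,\dots,y_{k_2}$ on the second. Given that the selected records have labels $x$ and $y$, the expectation of $o$ is $\langle v_x,v_y\rangle$. Independence of the pointers gives
$$\mathbb EX_0=\Bigl\|\sum_{i\le k_1}\mu_iv_{x_i}-\sum_{i\le k_2}\mu_iv_{y_i}\Bigr\|_2^2,\qquad
\mathbb EX_\sigma=\tfrac14\bigl(4^{-k_\sigma}-4^{-K}\bigr)^2 .$$
These expectations are nonnegative, and all of them vanish on $\mathcal L_K$.

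If $k_\sigma\ne K$, then $|4^{-k_\sigma}-4^{-K}|\ge\frac34\,4^{-K}$, so $\mathbb EX_\sigma\ge16^{-K}/8$.

If $k_1=k_2=K$ and the lists first differ at position $i$, then (4) and $\sum_{j>i}\mu_j\le\mu_i/3$ give
$$\sqrt{\mathbb EX_0}\ge\mu_i\Bigl(\sqrt{3/2}-\frac{\sqrt2}3\Bigr)\ge\tfrac34\,\mu_i\ge4^{-K}.$$

Thus $\mathcal S$ accepts members with probability exactly $1/2$, and consistent non-members with probability at most $1/2-16^{-K}/48$.

**Combining the tests.** Run one of $\mathcal V^+$, $\mathcal T^+$, and $\mathcal S$, chosen uniformly, and put $\gamma=16^{-K}/144$. The acceptance probability is

- exactly $5/6$ on members;
- at most $5/6-\gamma$ on consistent non-members;
- at most $(1/4+1+1)/3=3/4\le5/6-\gamma$ on all other words.

Finally, run this mixture with probability $\theta=(5/3-\gamma)^{-1}\in[1/2,1]$, and reject otherwise. Since $\theta(5/6-\gamma/2)=1/2$, the margin is $\theta\gamma/2\ge16^{-K}/576\ge16^{-K-3}$. The number of states is $O(2^q)$, and Appendix A.2 gives a binary language. ∎

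### F.3 Proof of Theorem 1(ii) and (iii)

For (ii), apply Theorem 4 with $r=42$, and let $C$ be the resulting constant. For $n\ge2C$, let $q$ be the largest integer with $C2^q\le n$. Then $L=2^{\kappa q}\ge(n/(2C))^\kappa$.

If $16^{-4}<\delta\le1/7$, Theorem 4(i) has margin $1/7$ and gives $\log_2D_\kappa(n,\delta)\ge L$. On this range $\log(1/\delta)$ is bounded, so the claim follows.

If $\delta\le16^{-4}$, put $t=\log_{16}(1/\delta)\ge4$ and $K=\lfloor t\rfloor-3$. Then $K\ge t/5$ and $16^{-K-3}\ge\delta$. Theorem 4(iii) gives $\log_2D_\kappa(n,\delta)\ge Lt/5$. This proves (ii).

For (iii) with $\delta<1/6$, choose $r\ge7$ with $1/6-1/r\ge\delta$, and use Theorem 4(i) with the largest admissible $q$ as above. For $\delta<1/2$, choose $r\ge7$ with $3/r\le1/2-\delta$, and use Theorem 4(ii) with the largest $q$ such that $Cq^52^q\le n$. Then $2^q=\Omega(n/\log^5n)$, so $L=\Omega\bigl((n/\log^5n)^\kappa\bigr)$. ∎
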